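# Global Optimality via Local Search: Noisy SGD Trains Parallel Deep ReLU Networks with a Tight Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized networks made of many parallel deep ReLU sub-networks have the same optimal value as a convex program, and gradient methods are observed to reach this value when there are enough sub-networks. We prove this for projected stochastic gradient descent (SGD) with a small Gaussian perturbation. For arbitrary data, any depth $L\ge3$ and any initialization, $n+1$ sub-networks suffice, where $n$ is the number of samples. The last iterate is $\epsilon$-optimal after $(np/\beta\epsilon)^{O(p)}$ steps, where $\beta$ is the regularization parameter and $p$ counts the weights of a *single* sub-network. The proof rests on an effect of depth: the rescaling symmetries of the top three layers remove the entropic cost of emptying a sub-network. We then prove a matching lower bound for three-layer sub-networks. Under the randomized Exponential Time Hypothesis, every algorithm needs an exponent proportional to $p$. Hence no convex solver can improve on noisy SGD by more than a constant factor in the worst-case exponent.

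## 1 Introduction

A parallel network adds the outputs of $K$ deep sub-networks. Ergen & Pilanci (2021) showed that its regularized training problem has no duality gap once $K\ge n+1$. For three-layer sub-networks of width $m_1$ and data of rank $r$, they gave a convex program of complexity $n^{O(m_1r)}$. They also observed that SGD reaches the optimal value when $K$ is large, and suggested that it acts as an active set method.

This leaves two questions. Does local search find the global optimum in polynomial time at $K=n+1$? Can any method avoid the product of width and rank in the exponent? We answer the first positively and the second negatively.

### 1.1 Related Work

Convex formulations were introduced for two-layer ReLU networks by Pilanci & Ergen (2020) and developed for parallel networks by Ergen & Pilanci (2021; 2023) and Wang, Ergen & Pilanci (2023). Zhang et al. (2019) showed that adding branches shrinks the duality gap. These results do not bound the running time of local search. Indeed, noiseless gradient flow with weight decay can miss the optimum at every width (Boursier et al., 2026).

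Global convergence has mostly been studied at infinite or very large width (Chizat & Bach, 2018; Nitanda et al., 2022; Chizat, 2022). The general bounds for Langevin dynamics are exponential in the inverse temperature, both in that regime (G. Wang et al., 2024) and for generic non-convex objectives (Raginsky et al., 2017). See Kumar et al. (2025) and Tsipory et al. (2026) for other recent convergence results.

For lower bounds, unregularized two-layer training with a prescribed number of neurons needs time $n^{\Omega(d)}$ in dimension $d$ under the Exponential Time Hypothesis (Froese et al., 2022). It is NP-hard already for $d=2$ (Froese & Hertrich, 2023). The regularized two-layer problem is NP-hard when $d$ grows (Wang & Pilanci, 2023). These bounds do not give the product of width and dimension.

### 1.2 Our Contributions

- We prove that noisy SGD globally optimizes regularized parallel ReLU networks in polynomial time when the sub-network size is fixed (Theorem 1). The result covers the discrete algorithm with batch size one and the exact ReLU. It needs no assumption on the data beyond normalization, and none on the initialization.
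- The result holds at $K=n+1$, the threshold given by convex duality. We reach it through a log-convexity property of sub-networks with three or more layers (Lemma 1).
- We prove that three-layer training requires the exponent $\Omega(m_1d)$ for every algorithm, however many sub-networks are allowed (Theorem 2).

### 1.3 Notation

Bold letters denote vectors and matrices, $[n]=\{1,\dots,n\}$ and $(t)_+=\max\{t,0\}$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The letter $C$ denotes absolute constants that may change from line to line.

### 1.4 Overview of Our Results

Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $\mathbf x_i$ with $\|\mathbf x_i\|\le1$. The network output is

$$f_\theta(\mathbf X)=\sum_{k=1}^K\big((\mathbf X\mathbf W_{1k})_+\cdots\mathbf w_{(L-1)k}\big)_+w_{Lk},$$

where $\mathbf W_{lk}\in\mathbb R^{m_{l-1}\times m_l}$, $m_0=d$ and $m_{L-1}=m_L=1$. Each sub-network has $p$ weights. We split them into $\mathbf U_k=(\mathbf W_{1k},\dots,\mathbf W_{(L-2)k})$ and $\mathbf z_k=(\mathbf w_{(L-1)k},w_{Lk})$.

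The training problem of Ergen & Pilanci (2021), with the loss averaged, is to minimize

$$F(\theta)=\mathcal L(f_\theta(\mathbf X))+\frac\beta2\sum_{k=1}^K\|\mathbf z_k\|^2\quad\text{s.t. }\|\mathbf W_{lk}\|\le1,\ l\le L-2. \tag{1}$$

Here $\mathcal L(\mathbf f)=\frac1n\sum_i\ell_i(f_i)$. Each $\ell_i$ is convex and nonnegative, has a 1-Lipschitz derivative, and satisfies $\ell_i(0)\le1$. This includes the logistic loss and the squared loss $\frac12(t-y_i)^2$ with $|y_i|\le1$. We take $\beta,\epsilon\in(0,1]$.

Let $P^*$ be the infimum of (1) over *all* numbers of sub-networks. We use only this value, and no explicit convex formulation of it.

Let $\Omega$ be the feasible set with the extra constraints $\|\mathbf z_k\|^2\le12/\beta$. These remove no minimizer, since $F(0)\le1$. Noisy SGD is the iteration

$$\theta_{j+1}=\Pi_\Omega\big(\theta_j-\eta\,G_{i_j}(\theta_j)+\sqrt{2\eta\tau}\,\xi_j\big). \tag{2}$$

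The indices $i_j$ are uniform in $[n]$ and the vectors $\xi_j$ are standard Gaussian, all independent. The vector $G_i$ is the backpropagation gradient of $F_i=\ell_i(f_\theta(\mathbf x_i))+\frac\beta2\sum_k\|\mathbf z_k\|^2$, with ReLU derivative $0$ at $0$. The projection $\Pi_\Omega$ rescales each block that leaves its ball.

We show that (2) reaches $P^*+\epsilon$ with exponent $O(p)$, although it searches a space of dimension $Kp$.

### 1.5 Prior Work (Haeffele & Vidal, 2017; Wang, Lacotte & Pilanci, 2022; Wei et al., 2019)

Haeffele & Vidal (2017) and Wang, Lacotte & Pilanci (2022) construct non-increasing paths to a global minimum. A linear dependence among $n+1$ units is used to empty one of them, which is then redirected as in the conditional gradient method (Bach, 2017). We follow this outline. The existence of a path gives no time bound, however, because the path may cross a region of exponentially small volume. Excluding this is the main part of our proof.

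Wei et al. (2019) obtain polynomially many iterations for two-layer networks. They need infinite width, differentiable features and continual re-initialization of neurons.

We also borrow three ideas from sampling. Optimization does not require mixing (Zhang et al., 2017). Fisher information measures stationarity (Balasubramanian et al., 2022). A projected chain can be compared with a reflected diffusion (Bubeck et al., 2018). In the lower bound, locating neurons by counting kinks follows Froese & Hertrich (2023).

## 2 Architectures with $n+1$ Deep Sub-networks

All proofs are in the supplementary material. For small $\eta$, the iteration (2) follows a diffusion with invariant law $\pi\propto e^{-F/\tau}$ on $\Omega$. We first describe $\pi$ in coordinates adapted to the rescaling symmetries.

Consider one sub-network with top layers $\mathbf V=\mathbf W_{L-2}$, $\mathbf w=\mathbf w_{L-1}$ and $c=w_L$. Put $m=m_{L-2}$, $d'=m_{L-3}$ and $M=md'$. Let $s_j$ be the norm of column $j$ of $\mathbf V$. Outside a null set, define

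$$a=|c|\sum_{j=1}^ms_j|w_j|,\qquad b_j=\frac{|c|\,s_j|w_j|}{a},\qquad\rho=\frac{|c|}{\sqrt a}.$$

We call $a$ the *mass* and $(\mathbf s,\rho)$ the *scales*. The *shape* $u$ consists of the lower layers, the normalized columns of $\mathbf V$, the signs of $\mathbf w$ and $c$, and the probability vector $\mathbf b$.

The output of the sub-network is $a\,\psi(u)$, where $\psi(u)\in[-1,1]^n$ depends only on the shape. Its penalty is $\beta a\kappa$, where

$$\kappa=\frac12\Big(\rho^2+\rho^{-2}\sum_j\frac{b_j^2}{s_j^2}\Big)\ge1 .$$

Here we used $\sum_jb_j^2/s_j^2\ge1$, which follows from Cauchy–Schwarz and $\|\mathbf s\|\le1$. Consequently,

$$F\ \ge\ \bar F:=\mathcal L\Big(\sum_ka_k\psi(u_k)\Big)+\beta\sum_ka_k .$$

Polar coordinates in the columns of $\mathbf V$ give the factor $\prod_js_j^{d'-1}$. We also have $d\mathbf w=a^{m-1}da\,d\mathbf b/(|c|^m\prod_js_j)$ and $d|c|=\sqrt a\,d\rho$. Lebesgue measure is therefore

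$$a^{(m-1)/2}\rho^{-m}\prod_js_j^{d'-2}\;d\mathbf s\,d\rho\,da\,du. \tag{3}$$

Integrating out the scales, with no bound on $\|\mathbf z\|$, gives the mass a weight proportional to $H(\beta a/\tau)$, where

$$H(x)=x^{(m-1)/2}\int_{\mathbf s>0,\,\|\mathbf s\|\le1}\int_0^\infty\rho^{-m}\prod_js_j^{d'-2}\,e^{-x\kappa}\,d\rho\,d\mathbf s. \tag{4}$$

If $K\ge n+1$, the vectors $\psi(u_k)$ are linearly dependent, so the masses can move along a line without changing the output. The diffusion must follow this line until one mass is nearly zero. The weight along the line is a product of $K$ functions of the form (4), and such a product could have an exponentially high peak in the middle. The next lemma rules this out.

**Lemma 1.** *Let $d'\ge2$ and fix a shape.*

*(a) For $x'\ge x>0$, the ratio $e^{x'}H(x')/(e^xH(x))$ lies between $(x'/x)^{-M}$ and $(x'/x)^M$.*

*(b) On $[M^2K,\infty)$ there is a log-convex function $\tilde H$ with $(1-\frac1{2K})H\le\tilde H\le H$.*

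**Difference between two-layer and deeper sub-networks.** For a two-layer neuron, the analogous weight behaves like $x^{d/2-1}e^{-x}$ for large $x$. This is strictly log-concave when $d>2$, so it resists the emptying of neurons. For $L\ge3$, formula (6) below shows that $H(x)$ behaves like $x^{-3/2}e^{-x}$, whatever the widths are. The norm constraint on the third layer from the top thus reverses the sign of the effect.

Lemma 1 leads to the following inequality.

**Proposition 1.** *There is an absolute constant $C_0$ with the following property. Let $L\ge3$, $m_{L-3}\ge2$, $K\ge n+1$ and $\tau\le(\beta\epsilon/Kp)^{C_0}$. Then every $g\in H^1(\Omega)$ satisfies*

$$\int_{\{F>P^*+\epsilon\}}g^2\,d\pi\ \le\ \tau^{-Cp}\int\|\nabla g\|^2d\pi+\tau^2\int g^2d\pi. \tag{5}$$

Taking $g^2$ to be a density, (5) says that every nearly stationary distribution is concentrated on nearly optimal networks. This gives our first main result.

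**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $L\ge3$, $m_{L-3}\ge2$ and $K\ge n+1$. Suppose that*

$$0<\tau\le\Big(\frac{\beta\epsilon}{Kp}\Big)^C,\qquad0<\eta\le\tau^{Cp},\qquad N\eta\ge\tau^{-Cp}.$$

*Then, for every dataset and every $\theta_0\in\Omega$, the iterates (2) satisfy $\mathbb E\,F(\theta_N)\le P^*+\epsilon$.*

**Remark 1.** For $L=3$, the condition $m_{L-3}\ge2$ reads $d\ge2$. Expressing the data in an orthonormal basis of their span does not change $P^*$. After this step, $d$ can be replaced by $\max\{r,2\}$.

### 2.1 Training Complexity

For $L=3$ we have $p=m_1d+m_1+1$. With $K=n+1$, Theorem 1 needs $(np/\beta\epsilon)^{O(m_1d)}$ steps. We now show that this exponent cannot be improved. We assume the randomized Exponential Time Hypothesis (ETH), which states that bounded-error algorithms for 3-SAT need time exponential in the number of variables.

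**Theorem 2.** *Assume randomized ETH. There are constants $c_*>0$ and $m_*$ such that the following holds for all fixed $d\ge6$ and $m_1\ge m_*$. For $L=3$ and the squared loss, no bounded-error algorithm computes $P^*$ to within $\epsilon$ in time*

$$O\big((n/\beta\epsilon)^{c_*m_1d}\big).$$

*This holds even when all inputs are rationals with $O(\log(n/\beta\epsilon))$ bits.*

The reduction spends almost the whole norm of a sub-network on one neuron, which makes the other neurons nearly free of regularization. The second ReLU then lets a linear functional of the output test whether their sum lies in a prescribed set. A constant fraction of the first-layer weights each encode one vertex of a clique.

**Corollary 1.** *Assume randomized ETH, and fix $d\ge6$ and $m_1\ge m_*$. The optimal exponent of $n/(\beta\epsilon)$ for three-layer parallel training with the squared loss is $\Theta(m_1d)$. Noisy SGD with $n+1$ sub-networks attains it.*

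**Remark 2.** Theorem 2 also excludes solvers whose running time is $n^{o(m_1r)}$ times a polynomial in the input length and $\log(1/\epsilon)$. The exponent stated by Ergen & Pilanci (2021) is therefore best possible up to a constant factor.

## 3 Concluding Remarks

The $n+1$ sub-networks that close the duality gap also make local search a polynomial-time global method. For three layers, the complexity of training is governed by the number of weights in one sub-network, and noisy SGD attains the optimal exponent up to a constant factor.

**Limitations:**

- Theorem 1 uses injected noise and very small steps. Its constants are far from practical.
- The bound for noisy SGD is polynomial in $1/\epsilon$, whereas interior point methods are polynomial in $\log(1/\epsilon)$. Corollary 1 concerns inverse-polynomial accuracy.
- The lower bound is proved for three layers. Whether $\Theta(p)$ is the right exponent at every depth remains open.
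- We do not show that $n+1$ sub-networks are necessary, and we do not treat weight decay on all layers.

## A Supplementary Material

### A.1 Proof of Lemma 1

Substitute $c=\sqrt x\rho$ and $\mathbf t=c\,\mathbf s$ in (4). This gives

$$H(x)=x^{m-1}\int_{\mathbf t>0}\prod_jt_j^{d'-2}e^{-x^2b_j^2/(2t_j^2)}\int_{\|\mathbf t\|}^\infty c^{-M}e^{-c^2/2}\,dc\,d\mathbf t .$$

To separate the variables $t_j$, we use

$$\int_T^\infty c^{-M}e^{-c^2/2}dc\ \propto\ \int_1^\infty(\omega^2-1)^{(M-1)/2}e^{-\omega^2T^2/2}\,\frac{d\omega}\omega .$$

This holds because both sides vanish at infinity and have derivatives proportional to $T^{-M}e^{-T^2/2}$.

Next, two integral representations of the modified Bessel function of order $(d'-1)/2$ (DLMF 10.32.8 and 10.32.10) give

$$\int_0^\infty t^{d'-2}e^{-t^2/2-y^2/(2t^2)}dt\ \propto\ e^{-y}y^{(d'-2)/2}R(y),\qquad R(y)=\int_0^\infty e^{-v}\big(v(2+v/y)\big)^{(d'-2)/2}dv .$$

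Since $d'\ge2$, the function $R$ is non-increasing and $y^{(d'-2)/2}R(y)$ is non-decreasing. Moreover, $R$ is log-convex, because $2+v/y$ is log-convex in $y$ and integration preserves log-convexity.

Integrating over $\mathbf t$ and using $\sum_jb_j=1$, we find

$$H(x)\propto x^{m-1}\int_1^\infty(\omega^2-1)^{\frac{M-1}2}\,\omega^{-1-M+m}\,e^{-\omega x}(\omega x)^{\frac M2-m}\prod_jR(\omega xb_j)\,d\omega .$$

Now put $\omega=1+y/x$. The pure powers of $x$ cancel, and we obtain

$$e^xH(x)\propto\int_0^\infty e^{-y}y^{\frac{M-1}2}\,\Xi(x,y)\,dy,\qquad\Xi(x,y)=\frac{(2x+y)^{(M-1)/2}}{(x+y)^{(M+2)/2}}\prod_jR\big((x+y)b_j\big). \tag{6}$$

(a) Multiplying $x$ by $\alpha\ge1$ multiplies $\Xi$ by at most $\alpha^{(M-1)/2}$. It multiplies $\Xi$ by at least $\alpha^{-(M+2)/2-(M/2-m)}\ge\alpha^{-M}$.

(b) Define $\tilde H$ by restricting the integral (6) to $y\le2MK$. Since $\Xi$ is non-increasing in $y$, the discarded fraction is at most the probability that a Gamma variable of mean $(M+1)/2$ exceeds $2MK$. By Markov's inequality, this is at most $1/(2K)$.

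The logarithm of the fraction in $\Xi$ has second derivative in $x$ equal to

$$\frac{M+2}{2(x+y)^2}-\frac{M-1}{2(x+y/2)^2}.$$

For $x\ge M^2K$ and $y\le2MK$ this is nonnegative, since

$$\Big(\frac{x+y}{x+y/2}\Big)^2\le\Big(1+\frac1M\Big)^2\le\frac{M+2}{M-1}.$$

Hence $\Xi(\cdot,y)$ is log-convex, and so is $\tilde H$. ∎

### A.2 Networks with a Spare Sub-network

**Conventions for A.2–A.4.** Let $Q=Kp/(\beta\epsilon)$ and $\tau\le Q^{-C_0}$. No other constant depends on $C_0$. We choose $C_0$ last, so large that each of the finitely many polynomials in $Q$ that occur is at most $\tau^{-0.01}$.

This bound applies to the dimension and diameter of $\Omega$. On the $1/L$-neighbourhood of $\Omega$, products of the constrained layer norms are at most $e$. There the bound also applies to $F_i$, to $\|G_i\|$, to the Lipschitz constant of $F_i$, and to that of $G_i$ for a fixed activation pattern.

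Put $a_0=\tau^{0.9}$. Call a set $A\subseteq\Omega$ *transient* if, for all $g\in C^1(\Omega)$,

$$\int_Ag^2d\pi\le\tau^{-Cp}\Big(\int\|\nabla g\|^2d\pi+e^{-\tau^{-0.1}}\int g^2d\pi\Big).$$

A union of $\tau^{-Cp}$ transient sets is transient, with a larger absolute constant.

**Lemma 2.** *The set $\mathcal S=\{F\ge2\}\cup\{F\ge P^*+\epsilon/4,\ \min_ka_k\le2a_0\}$ is transient.*

*Proof.* Let $(\Gamma_s)_{s\in[0,1]}$ be a continuous, piecewise smooth family of affine maps with $\Gamma_0=\mathrm{id}$ and $|\det\Gamma_s|\ge\tau^{Cp}$. Let $A$ be the set of $\theta$ such that, for all $s$,

$$\Gamma_s\theta\in\Omega,\quad\|\partial_s\Gamma_s\theta\|\le1/\tau,\quad F(\Gamma_s\theta)\le F(\theta)+3\tau,\quad F(\Gamma_1\theta)\le F(\theta)-\tau^{0.9}.$$

Then $A$ is transient. To see this, multiply

$$g(\theta)^2\le2g(\Gamma_1\theta)^2+2\tau^{-2}\int_0^1\|\nabla g(\Gamma_s\theta)\|^2ds$$

by $e^{-F(\theta)/\tau}$, integrate over $A$, and change variables. It remains to cover $\mathcal S$ by $\tau^{-Cp}$ such sets. Put $\gamma=\tau^{1/4}$.

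*Case 1: $F(\theta)\ge2$.* Multiply every $\mathbf z_k$ by $\sqrt{1-t}$ for $t\in[0,\gamma]$. By convexity, the objective is at most $(1-t)F(\theta)+t\le F(\theta)-t$. The determinant is at least $1/2$.

In the other cases, $P^*+\epsilon/4\le F(\theta)<2$ and $a_k\le2a_0$ for some $k$. Let $\varphi(t)$ be the objective after multiplying this $\mathbf z_k$ by $\sqrt t$. It is convex, and $\varphi'$ is $4a_0^2$-Lipschitz.

*Case 2: $\varphi'(1)<-\tau$.* Increase $t$ from $1$ to $1+2\tau^{-0.1}$. Throughout, $\varphi'\le-\tau/2$, so the objective decreases by at least $\tau^{0.9}$. The path stays in $\Omega$ because $F<2$ along it.

*Case 3: $\varphi'(1)\ge-\tau$.* Then $\varphi\le F(\theta)+2\tau$ on $[0,1]$. Let $\theta^-$ be $\theta$ with $\mathbf z_k=0$. Fix a network $\theta^*$, with any number of sub-networks, such that $F(\theta^*)\le\min\{1,P^*+\epsilon/8\}$.

The objective is a convex function of the pair (output, penalty). By homogeneity, the pair of $\theta^*$ is a convex combination of the pairs of single sub-networks with $\|\mathbf z\|^2\le2/\beta$. So for one of these, say $(\mathbf U^\circ,\mathbf z^\circ)$, the directional derivative from $\theta^-$ is at most $F(\theta^*)-F(\theta^-)$.

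Let $\theta(t)$ have $(\mathbf U^\circ,\sqrt t\,\mathbf z^\circ)$ in position $k$ and $(\mathbf U_j,\sqrt{1-t}\,\mathbf z_j)$ in each other position $j$. For $t\le\gamma$, smoothness of the loss gives

$$F(\theta(t))\le(1-t)F(\theta^-)+tF(\theta^*)+\frac{9t^2}{2\beta^2}\le F(\theta)+2\tau-\frac{t\epsilon}{16}.$$

Let $h=\tau^3$. Round $(\mathbf U^\circ,\mathbf z^\circ)$ to a point $(\hat{\mathbf U},\hat{\mathbf z})$ of a fixed $h$-net of the parameter set of one sub-network. The net has at most $\tau^{-Cp}$ points. Apply three moves in order:

1. Shrink $\mathbf z_k$ to $h\mathbf z_k$.
2. Move $\mathbf U_k$ linearly to $h\mathbf U_k+(1-h)\hat{\mathbf U}$.
3. For $s\in[0,\sqrt\gamma]$, use $h\mathbf z_k+s\hat{\mathbf z}$ in position $k$ and $\sqrt{1-s^2}\,\mathbf z_j$ elsewhere.

These maps are affine, have determinant at least $h^p/2$, and depend only on $k$ and the net point. The path stays in $\Omega$. During move 2 the objective is within $\tau$ of $F(\theta^-)$, and during move 3 it is within $\tau$ of $F(\theta(s^2))$. All requirements on $A$ therefore hold. ∎

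### A.3 Proof of Proposition 1

We first fix all shapes and all masses, with $a_k\in[a_0,3/\beta]$. In this section, $\mathbb P$, $\mathbb E$ and $\operatorname{Var}$ refer to the conditional law of the scales under $\pi$. Let $\mathcal G=\{\kappa_k\le2\text{ for all }k\}$.

**Lemma 3.** *We have $\mathbb P(\mathcal G)\ge\frac12$, $\ \mathbb P(F-\bar F>\epsilon/2)\le e^{-\epsilon/(8\tau)}$ and $\operatorname{Var}g\le\tau^{-1}\mathbb E\|\nabla g\|^2$.*

*Proof.* For one sub-network, put $x=\beta a/\tau\ge\beta\tau^{-0.1}$. Let $\nu$ be the probability law proportional to the integrand of (4). By (3), the scales of different sub-networks are independent. Each has its law $\nu$ conditioned on $x\kappa\le6/\tau$, an event that contains $\{\kappa\le2\}$.

By Lemma 1(a),

$$\int e^{x(\kappa-1)/2}d\nu=2^{(m-1)/2}\,\frac{e^{x/2}H(x/2)}{e^xH(x)}\le4^M .$$

It follows that

$$\nu(\kappa\le2)\ge1-\frac1{2K}, \tag{7}$$

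which proves the first claim. Since $F-\bar F=\tau\sum_kx_k(\kappa_k-1)$, the probability in the second claim is at most $2\cdot4^{MK}e^{-\epsilon/(4\tau)}\le e^{-\epsilon/(8\tau)}$.

For the third claim, use the coordinates $(\log\mathbf s,\log\rho)$. The density is proportional to $\rho^{1-m}\prod_js_j^{d'-1}e^{-x\kappa}$. Both $\kappa$ and $\|\mathbf s\|^2$ are convex in these coordinates, so the conditioned law is log-concave. The Poincaré constant of a log-concave law is at most $C$ times the trace of its covariance (Bobkov, 1999).

We bound this trace. From $\rho^{\pm2}\le2\kappa$ we get $|\log\rho|\le\log(1/\tau)$. For $y\le\tau$, consider the part of the support where $s_j\le y$. Multiply $s_j$ by $\tau/y$ and every other $s_i$ by $\sqrt{1-\tau^2}$. This translation of the logarithmic coordinates preserves $\|\mathbf s\|\le1$ and increases $x\kappa$ by at most $12\tau$. As $d'\ge2$, it multiplies the density of $\nu$ by at least $\tau/(2y)$. Therefore $\mathbb P(s_j\le y)\le4y/\tau$, and $\mathbb E\log^2s_j\le C\log^2(1/\tau)$.

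The Poincaré inequality tensorizes over the sub-networks. Derivatives in the logarithmic coordinates are at most a polynomial in $Q$ times $\|\nabla g\|$. The third claim follows. ∎

We have $\tau^{-Cp}e^{-\tau^{-0.1}}\le\tau^2$, and $C^1(\Omega)$ is dense in $H^1(\Omega)$. By Lemma 2, it therefore suffices to prove that

$$A=\{P^*+\epsilon<F<2,\ \min_ka_k>2a_0\}$$

is transient.

**Reduction to a line.** Fix the shapes. Since $K\ge n+1$, we can choose $\mathbf v$ measurably with $\sum_kv_k\psi(u_k)=0$ and $\|\mathbf v\|_\infty=1$. Partition the space of masses into lines $\mathbf a(t)=\mathbf a+t\mathbf v$. The loss is constant on each line. Let

$$I=\Big\{t:\min_ka_k(t)\ge a_0,\ \beta\sum_ka_k(t)\le3\Big\}.$$

This is an interval of length at most $3/\beta$. It contains every $t$ that occurs in $A$.

Let $\omega(t)$ be the marginal density of $\pi$ on the line. By (7), on $I$ it is proportional to $\prod_kH_k(\beta a_k(t)/\tau)$ times a factor in $[\frac12,1]$. Lemma 1 gives two properties:

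(i) $\tilde\omega/2\le\omega\le2\tilde\omega$ for some log-convex function $\tilde\omega$.

(ii) $\omega(t)e^{\bar F(t)/\tau}$ varies over $I$ by a factor of at most $2\tau^{-MK}$.

Put $\bar g(t)=\mathbb E[g\mid\mathcal G]$ at masses $\mathbf a(t)$. By Lemma 3,

$$\bar g^2\le2\,\mathbb Eg^2,\qquad\mathbb E(g-\bar g)^2\le3\tau^{-1}\mathbb E\|\nabla g\|^2. \tag{8}$$

As a set of scales, $\mathcal G$ does not depend on $t$. Differentiating at fixed scales gives

$$\bar g'=\mathbb E[\partial_tg\mid\mathcal G]-\frac\beta\tau\operatorname{Cov}\Big(g,\sum_kv_k\kappa_k\ \Big|\ \mathcal G\Big).$$

On $\mathcal G$ we have $\|\partial_t\mathbf z_k\|\le a_0^{-1/2}$ and $|\sum_kv_k\kappa_k|\le2K$. Lemma 3 then gives

$$\bar g'(t)^2\le\tau^{-C}\,\mathbb E\|\nabla g\|^2. \tag{9}$$

**Moving along the line.** Let $I_A$ consist of the $t\in I$ with $P^*+\epsilon/2\le\bar F(t)\le2$ and $\min_ka_k(t)>2a_0$. Fix $t\in I_A$.

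By log-convexity, $\tilde\omega$ is non-decreasing as we move from $t$ to one of the two ends of $I$. Every $t'$ on the way satisfies $\omega(t')\ge\omega(t)/4$ by (i), and hence $\bar F(t')<3$ by (ii). So this end of $I$ is a point where $\min_ka_k=a_0$.

Let $I'$ be the last stretch of length $a_0$ before this end. It lies beyond $t$, and $\min_ka_k\le2a_0$ on it. For $t'\in I'$, Cauchy–Schwarz gives

$$\bar g(t)^2\omega(t)\le2\bar g(t')^2\omega(t)+8|I|\int_I(\bar g')^2\omega .$$

There are two possibilities for $t'$.

- If $\bar F(t')\ge P^*+\epsilon/4$, every network over $t'$ lies in $\mathcal S$. We use $\omega(t)\le4\omega(t')$.
- Otherwise, (ii) gives $\omega(t)\le e^{-\epsilon/(8\tau)}\omega(t')$.

Average over $t'\in I'$, integrate over $t\in I_A$, and use (8) and (9). We obtain

$$\int_{I_A}\bar g^2\omega\le\tau^{-C}\int_I\mathbb E\big[g^2\mathbf 1_{\mathcal S}+e^{-\epsilon/(8\tau)}g^2+\|\nabla g\|^2\big]\,\omega. \tag{10}$$

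Finally,

$$\mathbb E[g^2\mathbf 1_A]\le2\,\mathbb E(g-\bar g)^2+2\bar g^2\,\mathbb P(A),$$

and Lemma 3 gives $\mathbb P(A)\le e^{-\epsilon/(8\tau)}$ for $t\notin I_A$. Hence $\int_I\mathbb E[g^2\mathbf 1_A]\,\omega$ also obeys the bound (10). Integrate over all lines and shapes. Since $\mathcal S$ is transient, so is $A$. ∎

### A.4 Proof of Theorem 1

The set $\Omega=\Omega_1^K$ is a product of Euclidean balls and contains the unit ball. We use four standard facts.

**(F1)** Every continuous path $Z$ starting in $\Omega$ decomposes uniquely and non-anticipatively as $Z=Y+\Phi$. Here $Y$ stays in $\Omega$, and $\Phi$ is continuous of bounded variation, with $\Phi_0=0$ and $d\Phi_t$ in the outward normal cone at $Y_t$. For smooth $\tilde F$, the equation $dY=-\nabla\tilde F(Y)dt+\sqrt{2\tau}\,dB-d\Phi$ has a unique solution (Tanaka, 1979).

**(F2)** This diffusion is reversible for $\tilde\pi\propto e^{-\tilde F/\tau}$, with Dirichlet form $\tau\int\|\nabla g\|^2d\tilde\pi$ on $H^1(\Omega)$ (Pardoux & Williams, 1994). Consequently, its densities $q_t$ relative to $\tilde\pi$ satisfy

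$$4\tau\int_0^\infty\!\!\int\|\nabla\sqrt{q_t}\|^2d\tilde\pi\,dt\le\int q_0\log q_0\,d\tilde\pi .$$

**(F3)** For $1<s\le2$, a reversible Markov semigroup extends analytically to contractions of $L^s$ on the sector $|\arg t|<\pi(1-1/s)$ (Stein, 1970, Chapter III).

**(F4)** Reflected Brownian motion with generator $\tau\Delta$ in a ball satisfies $(P_h\mathbf 1_E(y))^2\le e^{\|y-y'\|^2/(2\tau h)}P_h\mathbf 1_E(y')$ (F.-Y. Wang, 1997). The inequality tensorizes to $\Omega_1$.

We choose absolute constants $C_1,C_2,C_3$ in this order, each large enough. Put $\delta=\tau^{C_2p}$ and $\sigma=\tau^{C_3p}$, and assume $\eta\le\sigma$. Let $T$ be a multiple of $\eta$ between $\tau^{-C_1p}$ and $2\tau^{-C_1p}$. Since $\theta_0$ is arbitrary, the Markov property lets us assume $N\eta=T$.

Let $\tilde F$ be the convolution of $F$ with a smooth probability kernel supported in the ball of radius $\delta$. Then $|\tilde F-F|\le\tau$, so (5) holds for $\tilde\pi$ up to an absolute factor.

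**Step 1: the diffusion.** Start the diffusion $\tilde Y$ of (F1) uniformly on $(1-\sigma)\theta_0+\sigma\Omega$. Then

$$\log\|q_0\|_\infty\le Kp\log(1/\sigma)+\max_\Omega\tilde F/\tau\le\tau^{-4}.$$

By (F2), some $t\in[(1-\tau^6)T,T]$ has $\int\|\nabla\sqrt{q_t}\|^2d\tilde\pi\le\tau^{-11}/T$. Proposition 1 gives $\Pr(F(\tilde Y_t)>P^*+\epsilon)\le C\tau^2$.

To pass from $t$ to $T$, take $1-1/s=\tau^4$, so that $\|q_0\|_s\le e$. Cauchy's estimate and (F3) give $\|\partial_tq_t\|_1\le C\tau^{-4}/t$. Hence $\|q_T-q_t\|_1\le C\tau^2$, and

$$\Pr\big(F(\tilde Y_T)>P^*+\epsilon\big)\le C\tau^2. \tag{11}$$

**Step 2: a continuous path near the iterates.** Realize $\sqrt\eta\,\xi_j$ as increments of a Brownian motion $B$, and put $\bar G=\frac1n\sum_iG_i$. Let $Z_0$ be independent of everything else, with the law of $\tilde Y_0$. Define

$$Z_t=Z_0-\int_0^t\bar G(\theta_{\lfloor s/\eta\rfloor})\,ds+\sqrt{2\tau}B_t,$$

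and write $Z=Y+\Phi$ as in (F1). Let $w$ be the largest oscillation of $Z$ over one step.

For $s\in[j\eta,(j+1)\eta]$, put

$$e_j(s)=\theta_j-Y_{j\eta}+\Phi_s-\Phi_{j\eta}=\theta_j-Y_s+Z_s-Z_{j\eta}.$$

Since $\langle\theta_j-Y_s,d\Phi_s\rangle\le0$, we have $d\|e_j(s)\|^2\le2w\|d\Phi_s\|$. Since projection is non-expansive,

$$\|\theta_{j+1}-Y_{(j+1)\eta}\|\le\big\|e_j((j+1)\eta)+\eta(\bar G-G_{i_j})(\theta_j)\big\|.$$

The second summand has mean zero given $Z_0$, $B$ and the earlier indices, and these determine the first summand. Square, take expectations and sum over the steps. For $t\le T$,

$$\mathbb E\|\theta_{\lfloor t/\eta\rfloor}-Y_t\|^2\le\tau^{-C}(\sigma^2+T\eta)+C\,\mathbb E\Big[w^2+w\int_0^T\|d\Phi\|\Big].$$

Gaussian moment bounds give $\mathbb Ew^4\le\tau^{-C}T\eta$. Because $\Omega$ contains the unit ball, $\|d\Phi\|\le\langle Y,d\Phi\rangle$. Itô's formula for $\|Y\|^2$ then bounds the $L^2$ norm of $\int_0^T\|d\Phi\|$ by $\tau^{-C}T$. Therefore

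$$\mathbb E\|\theta_{\lfloor t/\eta\rfloor}-Y_t\|^2\le\tau^{-C}T^2\sigma^{1/4}. \tag{12}$$

**Step 3: the path rarely approaches a kink.** Fix a sample $i$. Under a fixed activation pattern, each pre-activation of a sub-network is a multi-affine polynomial in its $p$ weights. There are at most $p2^p$ such polynomials that are not identically zero.

Let $E_i$ be the set of $y\in\Omega_1$ such that one of them vanishes somewhere on the cube $y+[-\delta,\delta]^p$. For $y\notin E_i$, induction over the layers shows that the activation pattern is constant on this cube.

A multi-affine function attains its extremes on a cube at vertices. So if it vanishes in the cube, it vanishes on an edge. A nonzero multi-affine polynomial has at most one zero on almost every axis-parallel line. Fubini's theorem and a sum over polynomials and edges give $\operatorname{vol}(E_i)\le\tau^{-Cp}\delta$.

Put $h=\tau^{10}$. Average (F4) over $y'\in(1-\tau^7)y+\tau^7\Omega_1$, and use the invariance of Lebesgue measure. This gives $P_h\mathbf 1_{E_i}(y)\le\tau^{-Cp}\delta^{1/2}$ for every $y$.

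By Girsanov's theorem, the drift of $Z$ on $[t-h,t]$ can be removed at the cost of a density with second moment at most $2$. Cauchy–Schwarz now gives, for $t\ge h$,

$$\Pr(\text{some sub-network of }Y_t\text{ lies in }E_i)\le\tau^{-Cp}\delta^{1/4}. \tag{13}$$

**Step 4: comparison.** Suppose that the event in (13) fails and $\|\theta_{\lfloor t/\eta\rfloor}-Y_t\|\le\delta$. Then $G_i(\theta_{\lfloor t/\eta\rfloor})$ is within $2\delta/\tau$ of the gradient at $Y_t$ of the smoothed $F_i$. In all cases both vectors have norm at most $1/\tau$.

By Girsanov's theorem, (12) and (13), the relative entropy of the law of $Y$ with respect to that of $\tilde Y$ is at most

$$\frac1{4\tau}\int_0^T\mathbb E\|\bar G(\theta_{\lfloor t/\eta\rfloor})-\nabla\tilde F(Y_t)\|^2dt\le\tau^7+T\tau^{-Cp}\big(\delta^{1/4}+\delta^{-2}T^2\sigma^{1/4}\big).$$

This is at most $\tau^2$ by the choice of $C_2$ and $C_3$. Pinsker's inequality and (11) give $\Pr(F(Y_T)>P^*+\epsilon)\le C\tau$.

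The maximum and the Lipschitz constant of $F$ are at most $\tau^{-0.01}$. With (12), we conclude that $\mathbb EF(\theta_N)\le P^*+2\epsilon$. Replacing $\epsilon$ by $\epsilon/2$ proves the theorem. ∎

### A.5 Proof of Theorem 2

Notation in this section is independent of A.1–A.4. Fix $m=m_1\ge60$ and $d\ge6$. Constants hidden in $O(\cdot)$ may depend on $m$ and $d$, but the exponents $C$ are absolute. Put

$$e=d-5,\quad J_1=\Big\lceil\frac{m-4}2\Big\rceil,\quad J_2=\Big\lfloor\frac{m-4}2\Big\rfloor,\quad b=\Big\lfloor\frac{J_2}{13}\Big\rfloor,\quad k=(b-1)e .$$

Then $k\ge md/C$. We reduce from $k$-Clique in two stages. An *$m$-net* is a constant plus a sum of $m$ terms of the form $\pm(\text{affine function})_+$.

**Lemma 4.** *From a graph on $[\nu]$, one can compute in time $O(\nu^C)$ an integer $B=O(\nu^C)$, points $\boldsymbol\xi_1,\dots,\boldsymbol\xi_J\in\mathbb Z^{d-3}$, lists $S_i\subseteq[B-1]$ and a tolerance $\delta\le1/2$. They satisfy $J,\ 1/\delta,\ \|\boldsymbol\xi_i\|\le B$, and the following hold.*

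*(a) If the graph has a $k$-clique, then some $(m-4)$-net $h$, with total absolute coefficient sum at most $B$, has $h(\boldsymbol\xi_i)\in S_i$ for all $i$.*

*(b) If some $m$-net is within $\delta$ of $S_i$ at every $\boldsymbol\xi_i$, then the graph has a $k$-clique.*

*Proof.* Write points as $(s,s',\mathbf y)$ with $\mathbf y\in\mathbb Z^e$. Put

$$D=\nu+1,\quad X=13mD^4,\quad Y=meD^2X,\quad\ell=5(Y+1),\quad\delta=\frac1{10D^2}.$$

Let $\Lambda$ be the least multiple of $2D^4$ that is at least $4\ell(1+4m+2eX)$. Define

$$h_0=\sum_{j=1}^{J_1}(s-j\Lambda)_++\sum_{j=1}^{J_2}(s'-j\Lambda)_+ .$$

Every list consists of integers within $Y$ of the value of $h_0$ at its point. At the end we add $Y+1$ to all lists, which only changes the constant of a net. There are two kinds of points.

*Gates.* For each grid line $s=j\Lambda$ with $j\in[J_1]$, include the triples

$$(j\Lambda+\{-\ell,0,\ell\},\ s',\ \mathbf y),\qquad(s'/\Lambda,\mathbf y)\in\{0,\dots,2m-1\}^{e+1}.$$

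Do the same for the lines $s'=j\Lambda$ with $j\in[J_2]$. These lists have no further restriction.

*Tests.* For $0\le i,j<b$, cell $(i,j)$ is the location $(s,s')=((i+\frac12)\Lambda,(j+\frac12)\Lambda)$. Include the points in the table below, and restrict their lists modulo $D^4$ as shown. In the table, $i,j\ge1$ and $l,l'\in[e]$.

| Cell | $\mathbf y$ | Allowed residues |
|---|---|---|
| every cell | $\mathbf 0$ | $0$ |
| $(0,0)$ | $\mathbf e_l$ | $0$ |
| $(i,0)$ | $\mathbf e_l$ | $v$, with $v\in[\nu]$ |
| $(0,j)$ | $\mathbf e_l$ | $Dv$, with $v\in[\nu]$ |
| $(i,j)$ | $\mathbf e_l+D^2\mathbf e_{l'}$ | $v_0+Dv_1+D^2v_2+D^3v_3$ |

In the last row all digits lie in $[\nu]$. We require $v_0=v_3$ if $(i,l)=(j,l')$, and otherwise that $v_0$ and $v_3$ be adjacent.

Make $13^{e+2}$ copies of the tests, with the same residues, by translating them by

$$(b\Lambda\iota_1,\ b\Lambda\iota_2,\ D^4\iota_3,\dots,D^4\iota_{e+2}),\qquad\iota\in\{0,\dots,12\}^{e+2}.$$

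All points have $\mathbf y\in[0,X]^e$, and the size bounds are immediate.

(a) Arrange the clique as $A_{il}$ with $i\in[b-1]$ and $l\in[e]$. Put $\mathbf A_0=0$, and extend $\mathbf A_i$ with period $b$. In $h_0$, add $(\mathbf A_j-\mathbf A_{j-1})^T\mathbf y$ inside the $j$-th term of the first sum. Add $D$ times this quantity inside the $j$-th term of the second sum.

The resulting net is within $Y$ of $h_0$ at every point. At the tests in a copy of cell $(i,j)$, the sums telescope to $h_0+(\mathbf A_i+D\mathbf A_j)^T\mathbf y$. Since $h_0\equiv0\pmod{D^4}$ there, all residues are allowed.

(b) Let $h$ be such an $m$-net. Say that a neuron *cuts* a set if its pre-activation takes both signs on it.

We first locate $m-4$ of the neurons. On every gate, the second difference of $h$ is at least $\ell-4(Y+1)>0$, so some neuron cuts the gate. For the line $s=j\Lambda$, one neuron therefore cuts at least a $1/m$ fraction of the gates. In each of the $e+1$ axis directions, it cuts two gates on a common axis-parallel line.

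Divide its pre-activation by the coefficient of $s$, and call the result $u$. Then $|u|<\ell$ at the centre of each cut gate. So the coefficient of $s'$ is at most $2\ell/\Lambda$ in absolute value, and those of $\mathbf y$ are at most $2\ell$. It follows that

$$|u-(s-j\Lambda)|\le\ell(1+4m+2eX)\le\Lambda/4$$

at every test. Thus the activity of this neuron at a test depends only on $s$.

The same argument applies to the lines $s'=j\Lambda$. The estimates also show that different lines receive different neurons. Only four neurons remain.

Consider one remaining neuron. Let $\omega$ be the largest absolute change of its pre-activation when one $\iota_t$ increases by $1$. Its pre-activation oscillates by at most $3\omega$ on a copy. So it cuts at most $3$ of the $13$ copies in each row along a maximizing axis. Since $4\cdot3<13$, some copy is cut by none of the four.

In this copy, let $\Delta_{ij}(\mathbf y)$ be the value of $h$ in cell $(i,j)$ at offset $\mathbf y$, minus its value at offset $\mathbf 0$. We have shown that $\Delta_{ij}(\mathbf y)=(\boldsymbol\alpha_i+\boldsymbol\alpha'_j)^T\mathbf y$ at the tests, for some vectors $\boldsymbol\alpha_i,\boldsymbol\alpha_j'$. Therefore

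$$\Delta_{ij}(\mathbf e_l+D^2\mathbf e_{l'})=(\Delta_{i0}+\Delta_{0j}-\Delta_{00})(\mathbf e_l)+D^2(\Delta_{i0}+\Delta_{0j}-\Delta_{00})(\mathbf e_{l'}).$$

Each $\Delta$ is within $2\delta$ of an integer with an allowed residue. Since $2\delta(4+3D^2)<1$, these integers satisfy the same identity.

Let $A_{il}$ and $DA'_{jl}$ be the residues obtained from $\Delta_{i0}(\mathbf e_l)$ and $\Delta_{0j}(\mathbf e_l)$. Comparing digits gives $v_0=A_{il}$ and $v_3=A'_{jl'}$. Hence $A=A'$, and the $k$ entries of $A$ are pairwise adjacent. ∎

**From lists to one sub-network.** Let $\mathcal H$ be the set of functions $g(\mathbf x)=\sum_{j=1}^m\pm(\mathbf w_j^T\mathbf x)_+$ on $\mathbb R^d$ with $\sum_j\|\mathbf w_j\|\le1$. By the rescaling in Section 2, every three-layer sub-network computes some $\pm a(g)_+$ with $g\in\mathcal H$ and has penalty at least $\beta a$. Conversely, each such function can be realized with penalty at most $\beta a$.

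We may assume $B\ge200$. Put $\sigma=B^{-10}$ and $\zeta=B^{-7}$. Define

$$\mathbf x(t,r,i)=(\sigma t,\ r,\ 1,\ \boldsymbol\xi_i)\in\mathbb R^d,\qquad\Psi(t,r,i)=\frac{(g(\mathbf x(t,r,i)))_+}\sigma .$$

Consider the functional $\mathcal A(g)=(g(\mathbf e_1))_++\mathcal P+\zeta\mathcal T$, where

$$\mathcal P=\frac1{2J}\sum_i\sum_{r=\pm1}\big[\Psi(0,r,i)-\Psi(-1,r,i)\big],$$

$$\mathcal T=\frac1J\sum_i\sum_{y\in S_i}\frac{\Psi(y+\delta,0,i)-2\Psi(y,0,i)+\Psi(y-\delta,0,i)}\delta .$$

The function $\Psi$ is 1-Lipschitz in $t$. Hence $|\mathcal P|\le1$, $|\mathcal T|\le2B$ and $\mathcal A>-2$. Put $\lambda=2+\zeta-\zeta/(2J)$.

**Lemma 5.** *If the graph has a $k$-clique, then $\max_{\mathcal H}|\mathcal A|\ge\lambda+\zeta/(4J)$. Otherwise, $\max_{\mathcal H}|\mathcal A|\le\lambda$.*

*Proof.* Given a clique, take $h$ from Lemma 4(a). Homogenize it by writing its biases as multiples of $x_3$ and its constant as a multiple of $(x_3)_+$. The function

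$$(x_1+\sigma x_3)_++\sigma\big(B|x_2|-(x_3)_+-h\big)$$

uses $m$ neurons, whose norms sum to at most $1+4\sigma B$. At $\mathbf x(t,r,i)$ with $t\ge-1$, it equals $\sigma(t+B|r|-h(\boldsymbol\xi_i))$. So its value at $\mathbf e_1$, its $\mathcal P$ and its $\mathcal T$ all equal $1$. After normalization,

$$\mathcal A\ge\frac{2+\zeta}{1+4\sigma B}\ge\lambda+\frac\zeta{4J}.$$

Conversely, suppose that $|\mathcal A(g)|>\lambda$, so that $\mathcal A(g)>\lambda$. Then $g(\mathbf e_1)\ge1-2B\zeta$, each bracket in $\mathcal P$ is at least $1-4JB\zeta$, and $\mathcal T>1-1/(2J)$.

Let $\alpha_j$ be the first coordinate of $\mathbf w_j$, so that $\sum_j|\alpha_j|\le1$. Call a neuron *good* if it has sign $+$ and $\alpha_j>0$. The good neurons have total $\alpha_j$ at least $1-2B\zeta$.

Fix $i$. A good neuron that is inactive at $\mathbf x(0,r,i)$ contributes nothing to the corresponding bracket. So for each $r=\pm1$, such neurons have total $\alpha_j$ at most $4JB\zeta$. A good neuron that is active for both $r=1$ and $r=-1$ is active at $\mathbf x(t,0,i)$ for every $t\ge0$. These neurons have total $\alpha_j$ at least $1-10JB\zeta$. Therefore

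$$\big|\Psi(t,0,i)-(t-z_i)_+\big|\le20JB^2\zeta\quad\text{for }0\le t\le B,\qquad z_i=-\frac{g(\mathbf x(0,0,i))}\sigma .$$

It follows that the $i$-th inner sum in $\mathcal T$ is within $80JB^4\zeta<1/(2J)$ of

$$\sum_{y\in S_i}\big(1-|z_i-y|/\delta\big)_+ .$$

This last sum is at most $1$. Since $\mathcal T>1-1/(2J)$, it is positive for every $i$, so $z_i$ is within $\delta$ of $S_i$. The $z_i$ are the values of one $m$-net at the points $\boldsymbol\xi_i$. Lemma 4(b) now gives a clique. ∎

**From one sub-network to training.** Write $\mathcal A(g)=\sum_{i=1}^nv_i(g(\mathbf x_i))_+$, where $n\le B^3$, $|v_i|\le B^{12}$ and $\|\mathbf x_i\|\le2B$. Use the inputs $\mathbf x_i/(2B)$ and the labels $y_i=v_i/B^{12}$. Put

$$\beta=\frac\lambda{2nB^{13}},\qquad\Delta=\frac\zeta{8JnB^{13}},\qquad\epsilon=\frac{\Delta^2}5 .$$

If there is no clique, then $|\frac1n\mathbf y^T\psi|\le\beta$ for the output $\psi$ of every sub-network of unit mass. For any number of sub-networks, convexity gives

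$$F(\theta)\ge F(0)-\frac1n\mathbf y^Tf_\theta(\mathbf X)+\beta\sum_ja_j\ge F(0).$$

So $P^*=F(0)$. If there is a clique, one sub-network of mass $\Delta$ gives $P^*\le F(0)-\Delta^2/2$.

Computing $P^*$ to within $\epsilon$ therefore decides $k$-Clique, and $n/(\beta\epsilon)=O(\nu^C)$. An algorithm as in the theorem would solve $k$-Clique in time $O(\nu^{C+Cc_*k})$.

We finish with the standard grouping argument (cf. Chen et al., 2006). Split the $n_0$ vertices of a 3-Colouring instance into $k$ nearly equal groups. Form a graph whose vertices are the proper colourings of single groups, and join compatible colourings of different groups. It has $\nu\le k3^{\lceil n_0/k\rceil}$ vertices, and it has a $k$-clique exactly when the instance is colourable.

We would thus solve 3-Colouring in time $O(2^{C(1/k+c_*)n_0})$. For small $c_*$ and large $m_*$, this contradicts randomized ETH (Impagliazzo et al., 2001). ∎
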